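# The Price of Immediate Decisions in Diverse Committee Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee subject to demographic quotas can be recruited offline, by screening volunteers until some of them form a suitable committee, or online, by accepting or rejecting each one on the spot. We study how many more people the online process has to screen. Suppose there are $d$ quotas and the online committee may miss each by $\Delta$ seats. We prove that the worst-case ratio between the two costs is $\exp(\Theta(d/(\Delta+1)))$ when $\Delta\le c\sqrt d$, and $O(\log d)$ when $\Delta\ge C\sqrt d$. Thus a constant-factor increase in slack takes the ratio from $e^{\Theta(\sqrt d)}$ to logarithmic. The upper bounds hold for every committee size and every distribution of volunteers. The optimal exponential rate is attained without knowing this distribution.

## 1 Introduction

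Citizens' assemblies and hiring campaigns often prescribe how many seats go to each of several overlapping groups. A recruiter who can keep volunteers waiting simply stops once the pool contains a committee that meets the quotas. A recruiter who must answer immediately may discover that the last seats can only be filled by very unusual people.

Do, Atif, Lang and Usunier [2021] formalised this online problem as a trade-off between the number of people screened and the representativeness of the committee. Their greedy strategy keeps close to the quotas, but can be arbitrarily slow. Their stationary strategy is fast, but its guaranteed error is of order $\sqrt{K\log d}$ seats for a committee of size $K$. This leaves open how much of the trade-off is actually caused by deciding online.

To measure this, we compare the online recruiter with the offline one on the same instance. The offline recruiter meets the quotas exactly, and the online recruiter has a slack of $\Delta$ seats per quota. We call the worst ratio of their expected costs the *price of immediacy*.

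For slack below order $\sqrt d$, we determine the logarithm of this price up to a constant factor. The upper bound comes from a *viability* strategy, which accepts a volunteer whenever the remaining seats can still be filled quickly. It can be learnt online. The lower bound uses a Hadamard matrix to force a birthday coincidence in every acceptable committee. For slack above order $\sqrt d$, a *tournament* strategy removes the exponential cost altogether.

Section 2 reviews related work and Section 3 states the main theorem. Sections 4 and 5 present the viability strategy, Section 6 the lower bound, and Section 7 the tournament strategy. Section 8 concludes. The longer proofs are in the appendices.

## 2 Related work

**Diverse committees and sortition.** Lang and Skowron [2018] study multi-attribute representation with a given database of candidates. Flanigan et al. [2020] draw fair panels from a pool of volunteers. Both settings are offline. The closest work to ours is Do et al. [2021], whose arrival model we use. Their benchmark is the best long-run selection rate, a fractional relaxation. Ours is the time at which an actual feasible committee first exists.

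**Online selection problems.** Hu, Li and Wu [2025] obtain competitive ratios for expected diversity across overlapping groups, rather than for waiting times under hard quotas. Frieze, Krivelevich and Michaeli [2022] compare irrevocable selection with offline hitting times for particular structures in the uniform random graph process. Our bounds cover all quota systems and all distributions.

**Discrepancy and thinning.** The scale $\sqrt d$ is that of Spencer's theorem [1985]. Dwivedi et al. [2019] reduce discrepancy by rejecting samples online, and Smirnov and Vershynin [2026a] confine symmetric random walks in this way. We use the latter result in our lower bound. Section 7 builds on the online signing methods of Aden-Ali [2026] and Altschuler and Tikhomirov [2026]. These works do not address slack below the worst-case discrepancy, where one must exploit the existence of an exact solution.

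## 3 Formal setting

### 3.1 Problem definition

There are $d$ groups, and a candidate's *type* is a vector in $\mathcal X=\{0,1\}^d$ recording their memberships. A feature with several values is encoded by one group per value. For a set $T$ of candidates, $\Sigma T$ is the sum of their types.

An *instance* consists of a distribution $p$ on $\mathcal X$, a size $K$, and a box of quotas $Q=\prod_i[l_i,u_i]$ with integer endpoints. A committee $T$ of $K$ candidates is *feasible* if $\Sigma T\in Q$. For an integer $\Delta\ge0$, it is *$\Delta$-feasible* if $\Sigma T$ is within $\ell_\infty$ distance $\Delta$ of $Q$. For exact quotas, this means a representation loss of at most $\Delta/K$ in the sense of Do et al.

Candidates arrive independently with law $p$. Let $\mathrm{OFF}$ be the expected first time at which the arrivals contain a feasible committee. We assume it is finite. An online strategy accepts or rejects each arrival irrevocably, and stops at the time $\tau$ of its $K$-th acceptance. Let $\mathrm{ON}_\Delta$ be the infimum of $\mathbb E[\tau]$ over strategies whose committee is almost surely $\Delta$-feasible. These strategies may be randomised and may know $p$. The price of immediacy is
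$$\Pi(d,\Delta)=\sup_{p,K,Q}\frac{\mathrm{ON}_\Delta}{\mathrm{OFF}}.$$

**Example 1.** Let $p$ be uniform, let $K=2$, and require exactly one member from each group. The two members must have complementary types. By the birthday paradox, $\mathrm{OFF}=\Theta(2^{d/2})$. Online, the first acceptance determines the second type, so $\mathrm{ON}_0\ge2^d$. Here one seat of slack removes the difficulty.

### 3.2 Main result

Throughout, $c$ and $C$ denote positive absolute constants, which may differ between statements.

**Theorem 1.** *For all sufficiently large $d$:*

*(a) if $\Delta\le c\sqrt d$, then $e^{cd/(\Delta+1)}\le\Pi(d,\Delta)\le e^{Cd/(\Delta+1)}$;*

*(b) if $\Delta\ge C\sqrt d$, then $\Pi(d,\Delta)\le30\ln d$.*

Part (a) follows from Theorems 2 and 3, since polynomial factors in $d$ are absorbed by the exponential in this range. Part (b) is Theorem 4.

## 4 $p$ is known: viability strategy

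### 4.1 The strategy

A *state* consists of a number $m$ of vacant seats and a residual demand $s\in\mathbb Z^d$. Given thresholds $\epsilon_m>0$, define
$$V_0=\{s:\|s\|_\infty\le\Delta\},\qquad A_m(s)=\{x:s-x\in V_{m-1}\},\qquad V_m=\{s:p(A_m(s))\ge\epsilon_m\}.$$
In state $(m,s)$ with $s\in V_m$, the strategy accepts the first arrival $x\in A_m(s)$ and moves to $(m-1,s-x)$. From $s\in V_K$, it recruits a committee whose sum is within $\Delta$ of $s$, in expected time at most $\sum_{m\le K}1/\epsilon_m$.

### 4.2 Theoretical guarantees

We need a feasible starting point. Call a set $T$ of candidates *viable* if $\Sigma T\in V_{|T|}$, and call $n$ independent draws from $p$ a *pool*. The next lemma links the offline and online problems. Its use of a minimal witness is in the spirit of Park and Pham [2024].

**Lemma 1.** *Let $m\ge1$ and let $W\subset\mathbb Z^d$ be finite. The probability that a pool contains an inclusion-minimal non-viable set $T$ with $|T|=m$ and $\Sigma T\in W$ is at most $|W|(en\epsilon_m/m)^m$.*

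*Proof.* Put $s=\Sigma T$. By minimality, all $m$ members of $T$ lie in $A_m(s)$. Since $s\notin V_m$, this set has mass less than $\epsilon_m$. For fixed $s$, the pool has $m$ members in it with probability at most $\binom nm\epsilon_m^m$. Sum over $s\in W\setminus V_m$. ∎

This already gives a guarantee that does not depend on how many values the features take.

**Proposition 1.** *Suppose there are $f$ features with arbitrary finite domains, and an exact quota for each value. For $0<\eta<1$, an online strategy recruits at least $(1-\eta)K$ candidates that extend to a feasible committee, in expected time at most $C(e/\eta)^f\,\mathrm{OFF}$.*

With $d$ groups, $m$ candidates have at most $(m+1)^d$ possible sums. Lemma 1 then loses a factor $(m+1)^{d/m}$. Abandoning the last $\Delta$ seats would give an exponent of order $d\log\Delta/\Delta$. We remove the logarithm by an exchange argument, in which the last members of the pool are replaced by common candidates whose errors cancel.

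**Proposition 2.** *Let $\Delta\le d$, and set*
$$\lambda=300\,d^{3/2}e^{40d/(\Delta+1)},\qquad\epsilon_m=\frac m{\lambda n}.\tag{1}$$
*With probability at least $0.97$, every subset of a pool of size $n$ is viable.*

For $n=\lceil2\,\mathrm{OFF}\rceil$, a pool contains a feasible committee with probability at least $1/2$. Hence some feasible committee is viable, and the strategy takes expected time at most $\lambda n(1+\ln K)$. Both propositions are proved in Appendix A.

## 5 $p$ is unknown: empirical viability strategy

We now remove both the knowledge of $p$ and the factor $\ln K$. Put
$$M=d2^d,\qquad S=M(M+2d+1)^d,\qquad r=\lceil4\ln(20S)\rceil=O(d^2).$$

**Algorithm 1.** For $n=1,2,4,\dots$, run the following episode with the thresholds (1).

1. Observe and reject $n$ candidates. If they contain no feasible committee, end the episode. Otherwise choose one. Let $T^+$ consist of its members whose type occurs more than $d$ times in it, and let $T^-$ be the rest. Thus $|T^-|\le M$.
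2. Set $\hat V_0=V_0$. For $m=1,\dots,|T^-|$, observe and reject $N_m=\lceil2r/\epsilon_m\rceil$ new candidates. Let $\hat V_m$ consist of those $s$ for which at least $r$ of them lie in $\hat A_m(s)=\{x:s-x\in\hat V_{m-1}\}$.
3. If $\Sigma T^-\notin\hat V_{|T^-|}$, end the episode. Otherwise run the viability strategy from $(|T^-|,\Sigma T^-)$ with the sets $\hat A_m$. Then recruit an exact copy of $T^+$, accepting any type that is still needed, and stop.

**Theorem 2.** *Let $\Delta\le d$. For every instance, Algorithm 1 almost surely returns a $\Delta$-feasible committee, and*
$$\mathbb E[\tau]\le Cd^{9/2}e^{40d/(\Delta+1)}\,\mathrm{OFF}.$$
*This remains true if $Q$ is an arbitrary set of count vectors.*

The proof is in Appendix B. It needs no lower bound on the probabilities $p(x)$ and no margin in the quotas. The guarantee concerns the number of people screened; the computation may be exponential.

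## 6 Small slack: a matching lower bound

**Theorem 3.** *Let $d$ be sufficiently large and $\Delta\le c\sqrt d$. For every even $K\ge C(\Delta+1)^2$, there is an instance of size $K$ with exact quotas such that $\mathrm{ON}_\Delta\ge e^{cd/(\Delta+1)}\,\mathrm{OFF}$.*

The construction makes Example 1 resistant to slack. Almost all volunteers are *generalists*, whose sums lie in a lattice. The target lies far from this lattice, and the gap must be closed by rare *specialists*. These come in $N=e^{\Theta(d)}$ teams of size $R=\Theta(\Delta+1)$.

A complete team closes the gap exactly. Specialists from distinct teams point in different directions and cannot close it even approximately. Up to factors polynomial in $R$, the offline recruiter finds a complete team after $N^{1-1/R}$ specialists. The online recruiter needs $N$ to find a teammate of someone already accepted. The ratio is $N^{1/R}$. The proof is in Appendix C.

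## 7 Large slack: tournament strategy

**Theorem 4.** *Let $d$ be sufficiently large and $\Delta\ge C\sqrt d$. Every instance satisfies $\mathrm{ON}_\Delta\le30\ln d\cdot\mathrm{OFF}$.*

The strategy knows $p$ and aims at the average offline committee. It fills each seat by imitating the winner of a simulated knockout tournament, whose matches are decided by vector balancing rules. Repeated halving of this kind is standard, for example in kernel thinning [Dwivedi and Mackey, 2021]. We make almost all levels of the tournament nearly fair, so that the winner can be imitated with few rejections.

To remove the dependence on $K$, we reserve $O(d^2)$ seats whose expected composition can absorb the error made on all the others. The proof is in Appendix D.

## 8 Conclusion

The price of immediacy is exponential in $d/(\Delta+1)$ until the slack reaches order $\sqrt d$, and it then collapses. In the exponential range, ignorance of $p$ does not change the order of the exponent. We leave open the behaviour between $c\sqrt d$ and $C\sqrt d$, and whether the logarithm in Theorem 4 is necessary. Our constants are not optimised for practical use.

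## References

- I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.
- D. Altschuler and K. Tikhomirov. Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.
- J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures & Algorithms*, 1991.
- V. Do, J. Atif, J. Lang and N. Usunier. Online selection of diverse committees. *IJCAI*, 2021.
- R. Dwivedi, O. Feldheim, O. Gurel-Gurevich and A. Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 2019.
- R. Dwivedi and L. Mackey. Kernel thinning. *COLT*, 2021.
- B. Flanigan, P. Gölz, A. Gupta and A. Procaccia. Neutralizing self-selection bias in sampling for sortition. *NeurIPS*, 2020.
- A. Frieze, M. Krivelevich and P. Michaeli. Fast construction on a restricted budget. arXiv:2207.07251, 2022.
- M. Hu, Y. Li and T. Wu. Diversity-fair online selection. arXiv:2504.10389, 2025.
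- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- J. Lang and P. Skowron. Multi-attribute proportional representation. *Artificial Intelligence*, 2018.
- J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the AMS*, 2024.
- G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026a.
- G. Smirnov and R. Vershynin. Random sets are close to low-discrepancy sets. arXiv:2607.12263, 2026b.
- J. Spencer. Balancing games. *Journal of Combinatorial Theory B*, 1977.
- J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 1985.

## A Proofs of Section 4

Notation introduced in an appendix is local to it.

### A.1 Proof of Proposition 1

Write $Q=\{b\}$. Take $\Delta=0$, $n=\lceil2\,\mathrm{OFF}\rceil$ and $\epsilon_m=\frac m{10en}(eK/m)^{-f}$. Let $W_m$ be the set of sums of $m$-subsets of feasible committees. For each feature, the counts of such a subset are obtained by choosing $m$ of the $K$ prescribed values. Hence $|W_m|\le\binom Km^f\le(eK/m)^{fm}$.

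Suppose $b\notin V_K$. Then every feasible committee contains a minimal non-viable set. By Lemma 1, a pool contains a feasible committee with probability at most $\sum_{m\ge1}10^{-m}<1/2$. This contradicts Markov's inequality.

So we can run the viability strategy from $b$ until at most $\eta K$ seats remain. The final state is viable, so the recruits extend to a feasible committee. The expected time is at most $\sum_{m>\eta K}1/\epsilon_m\le20en(e/\eta)^f$. ∎

### A.2 Proof of Proposition 2

Put $k=\lfloor\Delta/5\rfloor$ and $m_0=\lfloor k^{3/2}\rfloor$. If $k\ge1$, then $10k\ge\Delta+1$, so
$$\lambda\ge300k^{3/2}e^{4d/k}\ge100\,m_0\,2^{5d/k}.\tag{2}$$

**Large sets.** For $m>m_0$ we have $(m+1)^{d/m}\le\lambda/300$. If $k=0$, this follows from $(m+1)^{1/m}\le2$. If $k\ge1$, it follows from (2) and
$$\frac{\ln(1+m)}m\le\frac{\ln(1+k^{3/2})}{k^{3/2}}\le\frac3k.$$
Apply Lemma 1 with $W=\{0,\dots,m\}^d$. A minimal non-viable set of size greater than $m_0$ exists with probability at most $\sum_{m\ge1}(e/300)^m\le1/99$.

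It remains to show that, except with probability $1/99$, all subsets of size at most $m_0$ are viable. The empty set is viable, so assume $k\ge1$.

**Few pool members are hard to replace.** For $F\subseteq[d]$ with $|F|\le d/k$ and for $\|\theta\|_1\le1$, let
$$D_{F,\theta}(y)=\{x\in\mathcal X:\ x_F=y_F,\ \langle\theta,x-y\rangle\le0\}.$$
Call $y$ *extreme* for $(F,\theta)$ if $p(D_{F,\theta}(y))<\epsilon_{m_0}$. Among the extreme types with a given restriction to $F$, take $y$ maximising $\langle\theta,y\rangle$. All of these types lie in $D_{F,\theta}(y)$. Therefore the extreme types have total mass at most $2^{d/k}\epsilon_{m_0}$.

For $j\ge1$, let $\mathcal N_j$ be a $2^{-j}$-net of the $\ell_1$ unit ball, in its own norm, of size at most $(1+2^{j+1})^d$. There are at most $2^{4jd}$ pairs $(F,\theta)$ with $\theta\in\mathcal N_j$. By (2), the probability that one of them has $jk$ extreme pool members is at most
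$$2^{4jd}\bigl(2^{d/k}m_0/\lambda\bigr)^{jk}\le100^{-j}.$$
Excluding these events costs probability at most $1/99$. Put $\eta_m=2^{-\lfloor m/k\rfloor}$. Approximating $\theta$ in $\mathcal N_{\lfloor m/k\rfloor}$ now gives the following property.

> (∗) Let $T$ be a subset of the pool of size $m\ge k$, let $|F|\le d/k$ and let $\|\theta\|_1\le1$. There are $y\in T$ and $D\subseteq\mathcal X$ with $p(D)\ge\epsilon_{m_0}$ such that $x_F=y_F$ and $\langle\theta,x-y\rangle\le\eta_m$ for all $x\in D$.

**Small sets.** We combine the hyperbolic cosine potential [Spencer, 1977] with a freezing step in the spirit of Beck [1991]. Let $\beta=k^{-1/2}$ and
$$\Phi(w)=\frac1\beta\ln\Bigl(\frac1d\sum_{i=1}^d\cosh(\beta w_i)\Bigr).$$
Then $\Phi(0)=0$ and $\|\nabla\Phi\|_1\le1$. The second derivative in direction $u$ is $\beta$ times the variance of a variable with values $\pm u_i$. So for $\|u\|_\infty\le1$,
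$$\Phi(w+u)\le\Phi(w)+\langle\nabla\Phi(w),u\rangle+\beta/2.\tag{3}$$

We claim that $\Sigma T-w\in V_m$ whenever $T$ is a subset of the pool of size $m\le m_0$ and $w\in\mathbb Z^d$ satisfies
$$\|w\|_\infty\le4k,\qquad\Phi(w)+\sum_{l=k}^m(\eta_l+\beta/2)\le\frac{3k}2.\tag{4}$$

We use induction on $m$. If $m<k$, subtracting any $m$ types from $\Sigma T-w$ leaves a vector of norm at most $5k\le\Delta$. All thresholds involved are at most $1$, so $\Sigma T-w\in V_m$.

Let $m\ge k$ and $F=\{i:|w_i|=4k\}$. Since $\Phi(w)\le3k/2$, we have $|F|\le2de^{-2.5\sqrt k}\le d/k$. Apply (∗) with $\theta=\nabla\Phi(w)$. For $x\in D$, put $w'=w+x-y$. The coordinates in $F$ do not move, so $\|w'\|_\infty\le4k$. By (3), $w'$ satisfies (4) for $m-1$. By induction,
$$\Sigma T-w-x=\Sigma(T\setminus\{y\})-w'\in V_{m-1}.$$
Thus $D\subseteq A_m(\Sigma T-w)$. Since $p(D)\ge\epsilon_{m_0}\ge\epsilon_m$, the claim follows.

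Finally, $\sum_{l\ge k}\eta_l=k$ and $m_0\beta/2\le k/2$, so $w=0$ satisfies (4). The total failure probability is at most $2/99<0.03$. ∎

## B Proof of Theorem 2

If the algorithm stops, its committee has size $K$ and its sum differs from $\Sigma T^-+\Sigma T^+\in Q$ by an element of $V_0$. It is therefore $\Delta$-feasible. Both $V_m$ and $\hat V_m$ lie in $\{-\Delta,\dots,m+\Delta\}^d$, so at most $S$ states are relevant in an episode.

**Cost of an episode.** We show that an episode has expected length $O(d^3\lambda n)$, for every $n$. Steps 1 and 2 take at most $n+3r\lambda n(1+\ln M)$ arrivals, which is of this order.

For the first part of Step 3, let $Y_m=\max_{s\in\hat V_m}1/p(\hat A_m(s))$, with an empty maximum equal to $0$. The $m$-th batch is independent of the sets $\hat A_m(s)$. Since $S\le e^r$,
$$\mathbb P[Y_m>t]\le S\Bigl(\frac{eN_m}{rt}\Bigr)^r\le\Bigl(\frac{e^2N_m}{rt}\Bigr)^r.$$
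Hence $\mathbb E[Y_m]\le2e^2N_m/r$. This part contributes at most $\sum_m\mathbb E[Y_m]=O(d\lambda n)$.

For the second part, let $n_x$ be the number of occurrences of $x$ in Step 1, and let $Y=\max\{n_x/p(x):n_x>d\}$. We use the bound $\mathbb P[n_x\ge a]\le(enp(x)/a)^a$. For $t\ge2e$ it gives
$$\mathbb P[Y>tn]\le2^d(e/t)^{d+1}\le(2e/t)^2,$$
so $\mathbb E[Y]\le4en$. By Markov's inequality, a block of $\lceil2Y\rceil$ arrivals supplies all required copies of a given type with probability at least $1/2$. More than $b$ blocks are thus needed with probability at most $2^{d-b}$. This part contributes $O(dn)$.

**Number of episodes.** Suppose $n\ge10\,\mathrm{OFF}$. Step 1 finds a feasible committee with probability at least $0.9$. All subsets of its pool are viable with probability at least $0.97$.

For $s\in V_m$, Chernoff's bound shows that the $m$-th batch has fewer than $r$ members in $A_m(s)$ with probability at most $e^{-r/4}\le1/(20S)$. So, with probability at least $0.95$, induction on $m$ gives $V_m\subseteq\hat V_m$ for all $m\le|T^-|$.

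The episode therefore fails with probability less than $1/4$, independently of earlier episodes. Let $n_0$ be the least power of two that is at least $10\,\mathrm{OFF}$. Then
$$\mathbb E[\tau]\le O(d^3\lambda)\Bigl(2n_0+\sum_{i\ge1}4^{-i}2^in_0\Bigr)=O(d^3\lambda\,\mathrm{OFF}).$$
No property of $Q$ was used. ∎

## C Proof of Theorem 3

Let $L\ge256$ be a power of $4$, and let $H$ be the Sylvester Hadamard matrix of order $L$. Let $G$ be block diagonal with $b$ copies of $H$, and put $D=bL$. Then $G^\top G=LI$.

### C.1 Many flat sign vectors

We use two known results.

- Any $L$ or fewer vectors in $[-1,1]^L$ have a signed sum of $\ell_\infty$ norm $O(\sqrt L)$ [Spencer, 1985].
- Given vectors $v_j$, independent uniform signs $\varepsilon_j$ and $T>0$, one can discard some terms of $\sum_j\varepsilon_jv_j$ so that the remaining sum has $\ell_\infty$ norm at most $2T$. The expected number discarded is at most $\frac\pi{2T}\sum_j\|v_j\|_2$ [Smirnov and Vershynin, 2026a, Corollary 1.3].

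Together they show that random signs are close to balanced signs; see also Smirnov and Vershynin [2026b].

**Lemma 2.** *For an absolute positive integer $B$, call $\zeta\in\{\pm1\}^D$ flat if $\|G\zeta\|_\infty\le B\sqrt L$ and each block has an even number of entries $-1$. If $B$ is large enough, there are at least $\frac12e^{D/12}$ flat vectors with pairwise inner products at most $D/2$.*

*Proof.* Start from uniform signs. In each block, apply the second result to the columns of $H$ with $T=50\pi\sqrt L$. Re-sign the discarded columns using the first result, and flip one more sign if parity requires it. The outcome is flat, and the expected number of changes is at most $b(L/100+1)\le D/50$. So at least half of the cube is within Hamming distance $D/25$ of a flat vector.

Take a maximal family of flat vectors at pairwise distances at least $D/4$. Balls of radius $0.29D$ around them cover at least half of the cube. By Hoeffding's inequality, each ball has measure at most $e^{-2(0.21)^2D}\le e^{-D/12}$. ∎

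### C.2 The instance

Let $L$ be the least power of $4$ with $\sqrt L\ge55B(\Delta+1)$. For small $c$ and large $d$ we have $L\le d/2$. Take $b=\lfloor(d-1)/L\rfloor$, so that $d/2\le D<d$. Set
$$R=B\sqrt L,\qquad\gamma=10^{-4}B^{-4},\qquad N=\lceil e^{\gamma D}\rceil,\qquad t=\tfrac12G\mathbf 1,\qquad h^2=\tfrac14LD.$$
Let $K\ge L+R$ be even. Note that $R$ and all entries of $t$ are even.

We write the first $D$ attributes as signs $\pm1$. Each remaining attribute indicates whether the candidate is a specialist. The quotas require exactly $R$ specialists and a sum of sign vectors equal to $t$. In other words, group $i\le D$ gets $(K+t_i)/2$ seats.

**Generalists.** These are the $(2L)^b$ vectors whose every block is a column of $H$ or its negative. Any sum of generalists is $Gz$ for some $z\in\mathbb Z^D$, and
$$\|t-Gz\|_2^2=L\,\|\tfrac12\mathbf 1-z\|_2^2\ge h^2.\tag{5}$$

**Specialists.** Take $\zeta_1,\dots,\zeta_N$ from Lemma 2. Put $z_a=(\mathbf 1-\zeta_a)/2$ and $\sigma_a=t-Gz_a=G\zeta_a/2$. Each block of the binary vector $z_a$ has even weight. So $Gz_a$ is a sum of exactly $K-R$ generalists, obtained by padding each block with cancelling pairs.

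The entries of $\sigma_a$ are even and at most $R$ in absolute value. Independently for each $a$ and each coordinate $i$, choose $R$ signs uniformly subject to their sum being $(\sigma_a)_i$. This defines a team $y_{a,1},\dots,y_{a,R}\in\{\pm1\}^D$ with sum $\sigma_a$. Every complete team therefore extends to a feasible committee by adding generalists.

For $a\ne a'$, the product $\langle y_{a,j},y_{a',j'}\rangle$ is a sum of $D$ independent signs. Its mean is $\langle\sigma_a,\sigma_{a'}\rangle/R^2\le h^2/(2R^2)$. By Hoeffding's inequality, it exceeds its mean by $0.1h^2/R^2=D/(40B^2)$ with probability at most $e^{-D/(3200B^4)}$. For large $d$ this is less than $(NR)^{-2}$. We can thus fix the teams so that
$$\langle y_{a,j},y_{a',j'}\rangle\le0.6\,h^2/R^2\qquad\text{whenever }a\ne a'.\tag{6}$$
In particular, different teams share no type.

An arrival is a uniformly chosen specialist $y_{a,j}$ with probability $\alpha$, and a uniformly chosen generalist otherwise.

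### C.3 Comparing the two recruiters

**Every $\Delta$-feasible committee has two specialists from the same team.** It has at most $R+\Delta\le1.1R$ specialists. If their teams are distinct, then by (6) their sum has squared norm at most
$$1.1RD+1.21\cdot0.6\,h^2=\bigl(4.4B/\sqrt L+0.726\bigr)h^2\le(0.9h)^2.$$
By (5), the committee's sum is then at Euclidean distance at least $h/10$ from $t$. Some coordinate is off by at least $\sqrt L/20$. The corresponding quota is missed by at least $\sqrt L/40>\Delta$ seats, a contradiction.

**Online.** An admissible strategy almost surely never holds more than $2R$ specialists. Given the past, an arrival belongs to one of their teams with probability at most $2R\alpha/N$. Such an arrival is necessary, so $\mathrm{ON}_\Delta\ge N/(2R\alpha)$.

**Offline.** Since $R\le110B^2(\Delta+1)$,
$$N^{1/R}\ge\exp\Bigl(\frac{\gamma d}{220B^2(\Delta+1)}\Bigr),\tag{7}$$
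which is at least $2$ for large $d$. Divide the arrivals into batches of independent Poisson sizes with mean $n=2RN^{1-1/R}/\alpha$. In a batch, the pairs $(a,j)$ appear independently, each with probability $1-\exp(-2N^{-1/R})\ge N^{-1/R}$. Some team is complete with probability at least $1-(1-1/N)^N>1/2$.

By Wald's identity, a complete team appears in expected time at most $2n$. Waiting for its generalists one at a time gives
$$\mathrm{OFF}\le\frac{4RN^{1-1/R}}\alpha+\frac{K(2L)^b}{1-\alpha}.$$
For small $\alpha$, we obtain $\mathrm{ON}_\Delta/\mathrm{OFF}\ge N^{1/R}/(9R^2)$. The exponent in (7) is $\Omega(\sqrt d)$, while $R^2=O(d)$. The theorem follows. ∎

*Remark.* Do et al. assume that $p$ has full support. Mixing our $p$ with the uniform law, with weight $\eta$, changes the online bound to $1/(2R\alpha/N+\eta)$ and multiplies the offline bound by at most $1/(1-\eta)$. So the theorem also holds under their assumption.

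## D Proof of Theorem 4

### D.1 From a random sequence to a strategy

The first lemma is a Doob transform. It turns constant success probability into certainty.

**Lemma 3.** *Let $X_1,\dots,X_K$ be random types with $\mathbb P[X_t=x\mid X_1,\dots,X_{t-1}]\le\kappa_tp(x)$ for constants $\kappa_t$. If they form a $\Delta$-feasible committee with probability at least $1/2$, then $\mathrm{ON}_\Delta\le2\sum_t\kappa_t$.*

*Proof.* For a prefix $w$ of length $t-1$, let $\pi(w)$ be its probability. Let $g(w)$ be the probability that it occurs and the committee is $\Delta$-feasible. Having recruited $w$, accept $x$ with probability $g(wx)/(\kappa_tp(x)\pi(w))$, which is at most $1$.

The expected wait is $\kappa_t\pi(w)/g(w)$, and the next member is $x$ with probability $g(wx)/g(w)$. So $w$ is reached with probability $g(w)/g(\varnothing)$. The final committee is almost surely $\Delta$-feasible, and the expected wait for seat $t$ is at most $\sum_w\kappa_t\pi(w)/g(\varnothing)\le2\kappa_t$. ∎

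### D.2 Signing rules and tournaments

Let $U$ be a finite subset of a finite-dimensional normed space. A *$(\delta,\beta,\ell)$-rule* assigns random signs $\varepsilon_t$ online to vectors $u_t\in U$, with two properties.

1. Given everything generated before it, each sign takes each value with probability at most $(1+\delta)/2$.
2. For every fixed sequence of length $T$, there is an event $\mathcal E$ of probability at least $1-T\beta$ with $\mathbb E\bigl[\|\sum_t\varepsilon_tu_t\|\,\mathbf 1_{\mathcal E}\bigr]\le\ell$.

Altschuler and Tikhomirov [2026, Theorem 1.1 with $\eta=1$] sign any fixed sequence of $T$ vectors in $[-1,1]^d$ online, so that the sum has $\ell_\infty$ norm at most $C\sqrt d$ except with probability $CTe^{-cd/\log^3(ed)}$. This is a rule with $\delta=1$.

For smaller $\delta$ we use the three-walk construction of Aden-Ali [2026], extended to general densities by Altschuler and Tikhomirov, and we keep track of its bias. It rests on Lemma 6 of Aden-Ali: three variables in $\{-1,0,1\}$, each taking the values $+1$ and $-1$ with probabilities at most $1/3$ that add up to at least $1/3$, can be coupled so that their sum is always $\pm1$.

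**Lemma 4.** *Let $Z$ have a positive density $f$, and let $\delta\le1/2$. Suppose that for each $u\in U$, both ratios $f(Z\pm u)/f(Z)$ are at least $1-\delta$ except with probability $\beta$. Then there is a $(\delta,3\beta,6\,\mathbb E\|Z\|)$-rule.*

*Proof.* Keep three points, each initially of law $f$. On input $u$, a point $z$ moves to $z\pm u$ with probability $\frac13\min\{1,f(z\pm u)/f(z)\}$ and otherwise stays. By detailed balance, each point keeps the law $f$.

Call a step regular if all six ratios are at least $1-\delta$. At a regular step, couple the moves so that their sum is $\varepsilon u$ with $\varepsilon=\pm1$, and output $\varepsilon$. All six probabilities lie in $[(1-\delta)/3,1/3]$, so the conditional mean of $\varepsilon$ is at most $\delta$ in absolute value. At other steps, move the points independently and output a fair sign.

Each step is irregular with probability at most $3\beta$. If all steps are regular, the signed sum equals the total displacement of the three points, whose expected norm is at most $6\,\mathbb E\|Z\|$. ∎

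**Lemma 5.** *Let $q$ be a finitely supported law with mean $\mu$, and let $U$ be the set of differences of its support points. Suppose that for each $j\ge1$ there is a $(\delta_j,\beta_j,\ell_j)$-rule, with $m\sum_j2^j\beta_j\le0.1$ and $0<\ell:=\sum_j2^{-j}\ell_j<\infty$. Then there are $X_1,\dots,X_m$ such that*
$$\mathbb P[X_t=x\mid X_1,\dots,X_{t-1}]\le q(x)\prod_j(1+\delta_j),\qquad\mathbb P\Bigl[\bigl\|\textstyle\sum_tX_t-m\mu\bigr\|\le20\ell\Bigr]\ge0.8.$$

*Proof.* In round $t$, draw $2^J$ independent points from $q$ and play a knockout tournament, from level $J$ down to the final at level $1$. A match between $x$ and $x'$ at level $j$ submits $x-x'$ to the $j$-th rule, and $x$ wins if the sign is positive. The rules use independent randomness and keep their states between rounds. Let $X_t$ be the winner.

Given the previous rounds, a specified entrant equals $x$ and wins all its matches with probability at most $q(x)\prod_{j\le J}(1+\delta_j)/2$. Summing over entrants proves the first bound.

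Let $S_j$ be the sum of all points entering level $j$ over the $m$ rounds, and let $S_0=\sum_tX_t$. Let $E_j$ be the signed sum of the $j$-th rule. Then $S_{j-1}=(S_j+E_j)/2$, so
$$S_0-m\mu=(2^{-J}S_J-m\mu)+\sum_{j\le J}2^{-j}E_j.$$
By the law of large numbers, the first term has expected norm at most $\ell$ for large $J$. The $2^{j-1}m$ inputs of rule $j$ are independent of its own randomness, so property 2 applies conditionally on them. Outside an event of probability at most $0.1$, the error thus has expected norm at most $2\ell$. Markov's inequality finishes the proof. ∎

### D.3 Reserved seats

Write $\tilde x=(1,x)$. Let $\nu$ be a measure on $\mathcal X$ of mass $K>M>0$. Let $E$ be the span of $\{\tilde x:\nu(x)>0\}$, and let $D\le d+1$ be its dimension. The next lemma adapts the determinant argument from optimal design [Kiefer and Wolfowitz, 1960].

**Lemma 6.** *There is a measure $\nu'\le\nu$ of mass $M$ such that*
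$$\mathcal Z=\Bigl\{\sum_ya(y)\nu'(y)\tilde y:\ |a(y)|\le1\Bigr\}$$
*spans $E$, and $\tilde x\in(D/M)\mathcal Z$ whenever $\nu'(x)<\nu(x)$.*

*Proof.* Among measures $\nu'\le\nu$ of mass $M$, maximise
$$\Gamma(\nu')=\sum_{y_1,\dots,y_D}|\det(\tilde y_1,\dots,\tilde y_D)|\prod_i\nu'(y_i).$$
The sum is over the support of $\nu$, and determinants are taken in $E$. The maximum is positive, so $\mathcal Z$ spans $E$.

Suppose $\nu'(x)<\nu(x)$. Optimality gives $\partial_x\Gamma\le\partial_y\Gamma$ whenever $\nu'(y)>0$. Euler's identity $\sum_y\nu'(y)\partial_y\Gamma=D\Gamma$ then gives $\partial_x\Gamma\le D\Gamma/M$.

Expand $\tilde x$ in each basis $(\tilde y_1,\dots,\tilde y_D)$ by Cramer's rule. Average these expansions with weights proportional to the terms of $\Gamma$. We obtain $\tilde x=\sum_ya(y)\nu'(y)\tilde y$, where
$$|a(y)|\le\frac D\Gamma\sum_{y_2,\dots,y_D}|\det(\tilde x,\tilde y_2,\dots,\tilde y_D)|\prod_{i\ge2}\nu'(y_i)=\frac{\partial_x\Gamma}\Gamma\le\frac DM.\qquad∎$$

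### D.4 Completing the proof

Fix a way of choosing a feasible committee at the first time one exists. Let $\nu(x)$ be its expected number of members of type $x$. Then $\nu$ has mass $K$. By convexity, $b:=\sum_x\nu(x)x$ lies in $Q$. By Wald's identity, $\nu\le\mathrm{OFF}\cdot p$. Set $M=3000(d+1)^2$. We build the sequence required by Lemma 3 in two stages.

**First stage.** If $K\le M$, skip this stage and put $\nu''=\nu$. Otherwise apply Lemma 6, and give $E$ the norm with unit ball $(D/M)\mathcal Z$. Let $q=(\nu-\nu')/(K-M)$, viewed as a law on the vectors $\tilde x$. Its support lies in the unit ball.

The density $f_j(z)\propto e^{-\|z\|/(4j^2)}$ on $E$ has mean norm $4j^2D$. By Lemma 4 it yields a $(1/(2j^2),\,0,\,24j^2D)$-rule. We have $\prod_j(1+1/(2j^2))<3$ and $\sum_j2^{-j}j^2=6$. So Lemma 5 gives $K-M$ types whose conditional laws are at most $3q$. With probability at least $0.8$,
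$$\xi:=\sum_{t\le K-M}\tilde X_t-\sum_x(\nu-\nu')(x)\tilde x\ \in\ \frac{2880D^2}M\,\mathcal Z\subseteq\mathcal Z.$$

In that case write $\xi=\sum_ya(y)\nu'(y)\tilde y$ with $|a|\le1$, and put $\nu''=(1-a)\nu'$. Then $0\le\nu''\le2\nu$. The first coordinate of $\xi$ vanishes, so $\nu''$ has mass $M$. Moreover,
$$\sum_{t\le K-M}X_t+\sum_y\nu''(y)y=b.\tag{8}$$
If $\xi\notin\mathcal Z$, put $\nu''=\nu'$.

**Second stage.** There remain $m=\min(K,M)$ seats. Apply Lemma 5 to $q=\nu''/m$ in the $\ell_\infty$ norm, with the following rules. Let $j_0=\lceil\log_2\ln d\rceil$. At levels $j\le j_0$, use the Altschuler–Tikhomirov rule.

At level $j_0+i$, use Lemma 4 with $Z\sim N(0,\sigma_i^2I)$, where $\sigma_i=100i^3\sqrt{d\ln d}$, and with $\delta=1/(2i^2)$. For $u\in[-1,1]^d$,
$$\ln\frac{f(Z\pm u)}{f(Z)}\ge-\frac{|\langle Z,u\rangle|}{\sigma_i^2}-\frac d{2\sigma_i^2}\ge-\frac1{2i^2},$$
except with probability $2\exp(-\sigma_i^2/(32i^4d))\le2d^{-300i^2}$. Also $\mathbb E\|Z\|_\infty=O(i^3\sqrt d\ln d)$.

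Since $m=O(d^2)$, for large $d$ these rules satisfy
$$m\sum_j2^j\beta_j\le0.1,\qquad\sum_j2^{-j}\ell_j=O(\sqrt d),\qquad\prod_j(1+\delta_j)\le3\cdot2^{j_0}\le6\ln d.$$

**Conclusion.** Both stages succeed with probability at least $0.64$. By (8), the sum of all $K$ types is then within $O(\sqrt d)$ of $b\in Q$. We can take $\kappa_t=3\,\mathrm{OFF}/(K-M)$ in the first stage and $\kappa_t=12\ln d\cdot\mathrm{OFF}/m$ in the second. For $\Delta\ge C\sqrt d$, Lemma 3 gives
$$\mathrm{ON}_\Delta\le(6+24\ln d)\,\mathrm{OFF}\le30\ln d\cdot\mathrm{OFF}.\qquad∎$$
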